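# Sobolev IPM on Graphs with Cycles: Closed Form with Nearly Optimal Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study closed-form approximations of the Sobolev integral probability metric (IPM) for measures on a graph. Le, Nguyen, Hino and Fukumizu obtained one when shortest paths from a root are unique, with a distortion that grows polynomially in the total length of the graph. We remove both the assumption and the dependence on length. For every graph and every $1<p<\infty$, we construct a closed-form regularization with distortion $C_p(\log(k+2))^{|1/p-1/2|}$. Here $k$ is the number of nodes that must be deleted from a block of the graph to leave no $K_4$ minor. In particular, the distortion depends only on $p$ for all series–parallel graphs, however many cycles they have. After preprocessing, measures on the nodes are compared in $O((k+1)|E|)$ operations. For $1<p\le2$ the new metric is negative definite, and no negative definite metric achieves a smaller exponent. For $p>2$, bounded distortion into $L^p$ is already impossible on planar graphs of treewidth three.

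## 1. Introduction

Documents, point clouds and persistence diagrams are often modelled as probability measures, with a graph describing the geometry of their supports. Learning from such data calls for a distance that respects this geometry and is cheap to evaluate on many pairs.

An IPM compares two measures through the largest gap between their integrals over a class of critic functions. The Sobolev IPM $\mathcal S_p$ takes the unit ball of a Sobolev norm as this class. Le et al. (2025a) replace the Sobolev norm by a weighted norm of the derivative, and obtain an equivalent metric in closed form. Their result has two limitations.

First, their equivalence constants depend on the total length $\lambda(\mathbb G)$ of the graph. So do the constants $1/2$ and $1+\lambda(\mathbb G)$ of their sequel (Le et al., 2025b). This loss does occur. On the path $[0,n]$ rooted at $0$, both $\mathcal S_p(\delta_0,\delta_1)$ and $\mathcal S_p(\delta_{n-1},\delta_n)$ lie in $[1/4,1]$, whereas the formula of Le et al. (2025a) returns values of orders $n^{1/p-1}$ and $1$.

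Second, they assume that every point has a unique shortest path to the root. Their formula therefore does not see cycles.

In this work we treat arbitrary graphs. We construct a linear feature map $\mathsf T$ into an $L^p$ space such that

$$
c_p\,\mathcal S_p(\mu,\nu)\le\|\mathsf T\mu-\mathsf T\nu\|_{L^p}\le C_p\,(\log(k+2))^{|1/p-1/2|}\,\mathcal S_p(\mu,\nu).
$$

The parameter $k$ measures how far the graph is from being series–parallel. It is zero in the setting of Le et al.

**Contribution.**

- We give a closed-form regularization of the Sobolev IPM on every graph. Given $k$, its distortion is independent of the edge lengths and of the numbers of nodes, edges and cycles (Theorems 3.5 and 4.1).
- We prove two $L^p$ bounds for electrical flows, on which the construction rests. One is a size-independent bound for series–parallel networks. The other holds in any network and depends only on the number of terminals (Theorems 3.2 and 3.3).
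- For $1<p<2$, we show that the distortion is optimal among all negative definite metrics, up to a power of $\log\log k$. For $p>2$, we show that bounded distortion holds for treewidth two and fails for treewidth three (Theorems 4.4 and 4.5).

**Organization.** Notation is fixed in §2. We build the regularization in §3 and state its properties in §4. Earlier work is discussed in §5 and open questions in §6. Appendix A contains the proofs, and Appendix B states the classical results they use.

## 2. Preliminaries

Throughout, $1<p<\infty$ and

$$
q=\frac p{p-1},\qquad p^*=\max(p,q),\qquad \theta=\Big|\frac1p-\frac12\Big|=\Big|\frac1q-\frac12\Big|.
$$

The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$. A function $\rho$ of two measures has *distortion at most $D$* if $a\mathcal S_p\le\rho\le Da\mathcal S_p$ for some $a>0$.

**Graph.** Let $\mathbb G=(V,E)$ be a finite connected graph with a root $z_0\in V$. Parallel edges are allowed and loops are not. Each edge $e$ is a segment of positive length, oriented from $e^-$ to $e^+$. We write $\lambda$ for the length measure.

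A *block* is a maximal connected subgraph that has at least one edge and no cut node of its own. Let $k=k(\mathbb G)$ be the least integer such that every block can be made $K_4$-minor-free by deleting at most $k$ nodes.

Thus $k=0$ exactly for graphs of treewidth at most two, such as trees, outerplanar graphs and series–parallel graphs. Wheels have $k=1$. In general, $k$ is at most the size of any set of nodes meeting all cycles.

**Measures and functions on graph.** For a signed measure $\sigma$, write $\sigma(f)=\int f\,d\sigma$. The space $W^{1,q}(\mathbb G)$ consists of the continuous functions that are absolutely continuous on each edge and have $f'\in L^q(\lambda)$. Given a finite nonnegative Borel measure $\varrho$, put

$$
\|f\|_W^q=\int|f'|^q\,d\lambda+\int|f|^q\,d\varrho .
$$

The usual Sobolev norm is the case $\varrho=\lambda$. None of our constants depends on $\varrho$.

**Remark 2.1 (The setting of Le et al.).** Any edge outside a shortest-path tree contains a point with two shortest paths to $z_0$. Uniqueness at all points therefore forces $\mathbb G$ to be a tree. If critics may instead jump at such points, the graph is cut open into a tree. In both readings $k=0$.

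A general finite reference measure on a tree is also covered. Use its nonatomic part as arclength, contract the null segments, and take the image of the whole measure as $\varrho$.

**Networks and flows.** A *network* $N$ is a connected graph with edge lengths $r_e>0$. For a function $g$ on its nodes and a measure $\xi$ on its nodes with total mass zero, put

$$
\|g\|_N^q=\sum_e r_e^{1-q}|g(e^+)-g(e^-)|^q,\qquad \|\xi\|_N^*=\sup_{\|g\|_N\le1}\xi(g).
$$

Given a positive probability vector $m$ on the edges, define

$$
u_e=(m_er_e^{q-1})^{1/q},\qquad \nabla g(e)=\frac{g(e^+)-g(e^-)}{u_e}.
$$

Then $\|\nabla g\|_{L^q(m)}=\|g\|_N$ for every $m$, so we are free to choose $m$.

A *flow* for $\xi$ is a vector $y$ with $\langle y,\nabla g\rangle_m=\xi(g)$ for all $g$. One flow is supported on a rooted spanning tree, with $y_e=\pm u_e\xi(\gamma_e)/m_e$, where $\gamma_e$ is the set of nodes beyond $e$. By the Hahn–Banach theorem,

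$$
\|\xi\|_N^*=\min\{\|y\|_{L^p(m)}:\ y\text{ is a flow for }\xi\}.\tag{1}
$$

For a nonempty set of nodes $A$, consider the functions that are harmonic outside $A$ for the conductances $m_e/u_e^2$. Let $\Pi_A$ be the orthogonal projection of $L^2(m)$ onto their gradients. The vector

$$
y_A(\xi):=\Pi_Ay
$$

is the same for all flows $y$ for $\xi$. When $A$ contains every node, it is the electrical flow of $\xi$.

## 3. Regularized Sobolev IPM

### 3.1. Sobolev IPM

As in Le et al. (2025a), the Sobolev IPM between probability measures $\mu,\nu$ on $\mathbb G$ is

$$
\mathcal S_p(\mu,\nu)=\sup\{|\mu(f)-\nu(f)|:\ f\in W^{1,q}(\mathbb G),\ f(z_0)=0,\ \|f\|_W\le1\}.
$$

**Weight function.** Let $h$ minimize $\|h\|_W$ subject to $h(z_0)=1$, and put $\kappa=\|h\|_W^q$. Dividing the critic by $h$ absorbs the zeroth-order term of the norm.

**Theorem 3.1 (Equivalence).** *The function $h$ is strictly positive. For $f\in W^{1,q}(\mathbb G)$, let $Y(f)=\|h\,(f/h)'\|_{L^q(\lambda)}$. Then*

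$$
\max\Big\{\kappa^{1/q}|f(z_0)|,\ \frac{Y(f)}{2p}\Big\}\le\|f\|_W\le\kappa^{1/q}|f(z_0)|+(q+1)Y(f).
$$

See Appendix A.1 for the proof.

Let $\mathbb G^h$ be the same graph with arclength $d\tau=h^{-p}d\lambda$, so that its edge lengths are $r_e=\int_eh^{-p}d\lambda$. For a signed measure $\sigma$, put $\sigma^h=h\sigma-\sigma(h)\delta_{z_0}$, which has total mass zero. With $g=f/h$, and since $pq=p+q$, we have

$$
Y(f)=\|dg/d\tau\|_{L^q(\tau)},\qquad \sigma(f)=g(z_0)\,\sigma(h)+\sigma^h(g).\tag{2}
$$

### 3.2. Regularized Sobolev IPM

On a tree the flow in (1) is unique. With cycles, the minimizing flow depends nonlinearly on $\xi$. The next two theorems provide linear substitutes.

A $K_4$-minor-free block $B$ is built from single edges by binary series and parallel compositions (Fact B.1). Call the subnetworks arising in this construction *pieces*. Put $R_e=r_e$ for single edges and $m_B=1$ for the whole block. If the piece $H$ is composed of $H_1$ and $H_2$, set

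$$
\begin{aligned}
&\text{series:}&&R_H=R_{H_1}+R_{H_2},&&m_{H_i}=m_H\,R_{H_i}/R_H;\\
&\text{parallel:}&&R_H^{1-q}=R_{H_1}^{1-q}+R_{H_2}^{1-q},&&m_{H_i}=m_H\,(R_{H_i}/R_H)^{1-q}.
\end{aligned}\tag{3}
$$

This defines a probability vector $m$ on the edges. Write $\bar y_H$ for the $m$-average of $y$ over $H$.

**Theorem 3.2 (Series–parallel networks).** *With the weights (3),*

$$
(\Pi_{V(B)}y)(e)=\bar y_B+\sum_{\text{series pieces }H\ni e}(\bar y_{H(e)}-\bar y_H),\tag{4}
$$

*where $H(e)$ is the one of $H_1,H_2$ that contains $e$. This operator has norm at most $p^*/2$ on $L^p(m)$.*

See Appendix A.2 for the proof.

**Theorem 3.3 (Networks with few terminals).** *Let $A$ be a nonempty set of at most $k$ nodes in an arbitrary network. There is a positive probability vector $m$ such that, for every $1<s<\infty$,*

$$
\|\Pi_A\|_{L^s(m)\to L^s(m)}\le C_s(\log(k+2))^{|1/s-1/2|}.
$$

See Appendix A.3 for the proof.

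We now assemble the formula. Put $\ell=(\log(k+2))^\theta$. For a block $B$ of a network $N$, let $\xi_B$ be obtained by moving each mass of $\xi$ to the nearest node of $B$. Set

$$
\Phi_N(\xi)=\sum_B\Phi_B(\xi_B),
$$

where $\Phi_B$ is defined in two cases.

*(a) $B$ has no $K_4$ minor.* Use the weights (3), and set $\Phi_B(\xi)=\|y_{V(B)}(\xi)\|_{L^p(m)}^p$.

*(b) $B$ has a $K_4$ minor.* Choose $A$ with $|A|\le k$ such that $B-A$ has none, and take $m$ from Theorem 3.3. Give each component $K$ of $B-A$ an arbitrary root and the nonzero measure

$$
\varrho_K=\sum_{v\in K}\ \sum_{e\text{ joining }v\text{ to }A}r_e^{1-q}\,\delta_v .
$$

Applying §3.1 to $(K,\varrho_K)$ gives $h_K$, $\kappa_K>0$ and a network $K^{h_K}$, all of whose blocks fall under (a). Set

$$
\Phi_B(\xi)=\|y_A(\xi)\|_{L^p(m)}^p+\ell^p\sum_K\Big[\kappa_K^{1-p}\Big|\int_Kh_K\,d\xi\Big|^p+\Phi_{K^{h_K}}\big((\xi|_K)^{h_K}\big)\Big].
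$$

It remains to handle mass inside edges. Identify each edge of $\mathbb G^h$ with $[0,r_e]$. Given $\xi$, let $\bar\xi$ be the measure on the nodes obtained by splitting a mass at $x\in(0,r_e)$ between the endpoints $0$ and $r_e$, in proportions $1-x/r_e$ and $x/r_e$. On that edge, put

$$
F_\xi(t)=\xi((t,r_e))-\frac1{r_e}\int_{(0,r_e)}x\,\xi(dx).
$$

**Definition 3.4 (Regularized Sobolev IPM).** For probability measures $\mu,\nu$ on $\mathbb G$, let $\xi=(\mu-\nu)^h$ and

$$
\hat{\mathcal S}_p(\mu,\nu)^p=\int|F_\xi|^p\,d\tau+\Phi_{\mathbb G^h}(\bar\xi).\tag{5}
$$

Each term is the $p$-th power of an $L^p$ norm of a linear function of $\mu-\nu$. Hence $\hat{\mathcal S}_p(\mu,\nu)=\|\mathsf T\mu-\mathsf T\nu\|_{L^p}$ for a linear map $\mathsf T$.

**Theorem 3.5 (Discrete case).** *For measures supported on $V$, the map $\mathsf T$ has at most $2|E|$ coordinates. After preprocessing, it is evaluated in $O((k+1)|E|)$ arithmetic operations. If $\mathbb G$ is a tree, then*

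$$
\hat{\mathcal S}_p(\mu,\nu)^p=\sum_{e\in E}r_e\Big|\int_{\gamma_e}h\,d(\mu-\nu)\Big|^p .
$$

See Appendix A.4 for the proof.

**Preprocessing.** The coefficients in (5) do not depend on the input measures. The functions $h$ and $h_K$ solve convex minimization problems, and the weights (3) are explicit. A non-minimal set $A$ may be used, with $k$ increased accordingly. When $|A|\ge2$, the vector $m$ comes from a fixed-point theorem, and we claim no running time for finding it.

## 4. Properties of Regularized Sobolev IPM

### 4.1. Metric and Its Relations

The following is our main result.

**Theorem 4.1 (Relation with original Sobolev IPM).** *There are constants $c_p,C_p>0$ such that, for every graph $\mathbb G$ and all probability measures $\mu,\nu$ on it,*

$$
c_p\,\mathcal S_p(\mu,\nu)\le\hat{\mathcal S}_p(\mu,\nu)\le C_p\,(\log(k(\mathbb G)+2))^{|1/p-1/2|}\,\mathcal S_p(\mu,\nu).
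$$

*In particular, $\hat{\mathcal S}_p$ is a metric. If $k(\mathbb G)=0$ and $\mu,\nu$ are supported on $V$, then*

$$
\frac1{2p}\,\mathcal S_p(\mu,\nu)\le\hat{\mathcal S}_p(\mu,\nu)\le\frac{p^*(q+1)}2\,\mathcal S_p(\mu,\nu).
$$

See Appendix A.5 for the proof.

**Remark 4.2 (The endpoint $p=1$).** On a tree oriented away from the root, $f(z_0)=0$ implies

$$
f(x)=\int_{[z_0,x]}e^{-d_{\mathbb G}(x,y)}(f'+f)(y)\,\lambda(dy).
$$

So $\|f\|_\infty+\|f'\|_\infty$ lies between $\|f'+f\|_\infty$ and $3\|f'+f\|_\infty$, and the dependence on length disappears here too. With cycles, no bound in terms of $k$ is possible. Diamond graphs have $k=0$, and their Wasserstein metrics have unbounded $L^1$ distortion (Baudier et al., 2022).

### 4.2. Regularized Sobolev IPM Kernels

**Proposition 4.3 (Negative definiteness).** *For $1<p\le2$, both $\hat{\mathcal S}_p$ and $\hat{\mathcal S}_p^p$ are negative definite on all probability measures on $\mathbb G$. Hence $\exp(-t\hat{\mathcal S}_p)$ and $\exp(-t\hat{\mathcal S}_p^p)$ are positive definite and infinitely divisible for every $t>0$.*

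See Appendix A.6 for the proof.

### 4.3. Lower Bounds

In this subsection $\varrho=\lambda$. Neither bound assumes that the approximation is linear or efficiently computable.

**Theorem 4.4 (Optimality of the exponent).** *Let $1<p<2$. For every large $k$, there is a graph with at most $k$ nodes on which every negative definite approximation of $\mathcal S_p$ has distortion at least*

$$
c_p\Big(\frac{\log k}{\log\log k}\Big)^{1/p-1/2}.
$$

See Appendix A.7 for the proof.

**Theorem 4.5 (Treewidth three).** *Let $2<p<\infty$. There are arbitrarily large planar graphs of treewidth three on which every approximation $\|\Psi(\mu)-\Psi(\nu)\|_{L^p}$ of $\mathcal S_p$ has distortion at least $c_p(\log|V|)^{\theta/2}$.*

See Appendix A.8 for the proof.

## 5. Related Works

Le et al. (2022) introduced Sobolev transport, which constrains only the derivative of the critic. Le et al. (2025a) treated the full Sobolev norm, and Le et al. (2025b) passed to Orlicz norms. We keep their plan of proving a norm equivalence and then dualizing. Division by a positive solution is the classical ground-state substitution, and the first test function in A.1 is that of Picone's identity (Allegretto and Huang, 1998).

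The closest results to Theorem 3.2 concern trees. Settling a question of Fefferman and Klartag (2023), Yang et al. (2026) and Jiang and Luli (2026) constructed uniformly bounded linear Sobolev extension operators on weighted trees. Both rescale the tree by an energy minimizer and then use conditional expectations. The weights (3) carry this rescaling over to series–parallel networks, of which a tree with identified leaves is an example. For diamond graphs, Dilworth et al. (2020) described the cut and cycle spaces by Haar functions.

A linear choice of flows is an oblivious routing. Englert and Räcke (2009) obtained the ratio $O(\log|V|)$ for $\ell_p$ costs. Bounds in terms of the number of terminals are familiar from vertex sparsification (Makarychev and Makarychev, 2010). Localization of electrical flows was proved by Schild et al. (2018) and sharpened to $O(\log|V|)$ by Gurel-Gurevich et al. (2026). We credit the latter with the idea of controlling such flows by entropy dissipation. A recent preprint (arXiv:2612.36280) shows that a single electrical routing is optimal for congestion.

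The obstacle decomposition in Lemma A.2 is due to Ouyang et al. (2026). Chen et al. (2026) and Wang (2026) applied it to Riesz transforms on manifolds and graphs. Those arguments use locality of the gradient. Harmonic extension from terminals is not local, and Lemma A.1 supplies the replacement.

Theorem 4.4 uses random subspaces in the manner of Figiel and Johnson (1980), and an averaging step in the manner of Aharoni et al. (1985). Theorem 4.5 realizes a Rosenthal-type norm on a planar graph and applies an inequality of Johnson et al. (1979).

## 6. Conclusion

The Sobolev IPM has a closed-form approximation on every graph, with distortion controlled by the distance from series–parallel graphs. Three questions remain open. For $p<2$, our upper and lower bounds differ by $(\log\log k)^\theta$. For $p>2$, we only locate the optimal exponent between $\theta/2$ and $\theta$. Finally, an efficient algorithm for the weights of Theorem 3.3 would be useful.

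## References

- I. Aharoni, B. Maurey, B. Mityagin (1985). Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.* 52.
- W. Allegretto, Y. X. Huang (1998). A Picone's identity for the $p$-Laplacian and applications. *Nonlinear Anal.* 32.
- F. Baudier, C. Gartland, T. Schlumprecht (2022). $L_1$-distortion of Wasserstein metrics: a tale of two dimensions. arXiv:2208.13879.
- C. Berg, J. Christensen, P. Ressel (1984). *Harmonic Analysis on Semigroups.* Springer.
- D. Burkholder (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12.
- R. Chen, R. Jiang, B. Li, H.-Q. Li (2026). The Coulhon–Duong conjecture for the Riesz transform on complete Riemannian manifolds. arXiv:2609.23503.
- S. Dilworth, D. Kutzarova, M. Ostrovskii (2020). Lipschitz-free spaces on finite metric spaces. *Canad. J. Math.* 72.
- R. Duffin (1965). Topology of series-parallel networks. *J. Math. Anal. Appl.* 10.
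- M. Englert, H. Räcke (2009). Oblivious routing for the $L_p$-norm. *FOCS.*
- C. Fefferman, B. Klartag (2023). Linear extension operators for Sobolev spaces on radially-symmetric binary trees. arXiv:2301.13792.
- T. Figiel, W. Johnson (1980). Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant. *Israel J. Math.* 37.
- O. Gurel-Gurevich, A. Nachmias, S. Sachdeva (2026). Preprint on the tight localization bound for electrical flows.
- F. Jiang, G. Luli (2026). Bounded linear Sobolev extension operators on weighted trees via martingales and complemented subspaces of $\ell_p$. arXiv:2612.23729.
- W. Johnson, B. Maurey, G. Schechtman, L. Tzafriri (1979). Symmetric structures in Banach spaces. *Mem. Amer. Math. Soc.* 217.
- T. Le, T. Nguyen, D. Phung, V. A. Nguyen (2022). Sobolev transport: a scalable metric for probability measures with graph metrics. arXiv:2202.10723.
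- T. Le, T. Nguyen, H. Hino, K. Fukumizu (2025a). Scalable Sobolev IPM for probability measures on a graph. arXiv:2502.00737.
- T. Le, T. Nguyen, H. Hino, K. Fukumizu (2025b). Orlicz–Sobolev with Musielak: an efficient regularization approach for graph-based IPM. arXiv:2510.25591.
- K. Makarychev, Y. Makarychev (2010). Metric extension operators, vertex sparsifiers and Lipschitz extendability. arXiv:1006.4607.
- A. Naor, G. Schechtman (2016). Metric $X_p$ inequalities. *Forum Math. Pi* 4.
- Y. Ouyang, D. Spector, C. Stockdale (2026). A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068.
- G. Samorodnitsky, M. Taqqu (1994). *Stable Non-Gaussian Random Processes.* Chapman & Hall.
- A. Schild, S. Rao, N. Srivastava (2018). Localization of electrical flows. *SODA.*
- *Single electrical routing is an optimal oblivious routing* (2026). arXiv:2612.36280.
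- E. Stein (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton.
- E. Stein, G. Weiss (1959). An extension of a theorem of Marcinkiewicz and some of its applications. *J. Math. Mech.* 8.
- Z. Wang (2026). Endpoint Riesz transforms on normalized graphs. arXiv:2609.28531.
- D. Yang, W. Yuan, Y. Zhao (2026). Planar Sobolev extension and trace. arXiv:2612.16956.

## Appendix A. Proofs

### A.1. Proof for Theorem 3.1

If $\varrho=0$, then $h=1$ and the claim is trivial. Assume $\varrho\ne0$.

On $\{f:f(z_0)=1\}$, the functional $\|f\|_W^q$ is coercive and strictly convex. So $h$ exists and is unique, and truncation shows that $0\le h\le1$. For every $\varphi\in W^{1,q}(\mathbb G)$,

$$
\int|h'|^{q-2}h'\varphi'\,d\lambda+\int h^{q-1}\varphi\,d\varrho=\kappa\,\varphi(z_0).\tag{6}
$$

Indeed, this is the Euler–Lagrange equation when $\varphi(z_0)=0$, and it is the definition of $\kappa$ when $\varphi=h$.

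*Lower bound.* Minimality of $h$ gives $\kappa^{1/q}|f(z_0)|\le\|f\|_W$. Now let $\|f\|_W=1$, $\varepsilon>0$ and $X=\|fh'/(h+\varepsilon)\|_{L^q(\lambda)}$. Take $\varphi=|f|^q(h+\varepsilon)^{1-q}$ in (6). Hölder's inequality gives

$$
(q-1)X^q\le qX^{q-1}\|f'\|_{L^q(\lambda)}+\int|f|^q\,d\varrho\le qX^{q-1}+1 .
$$

Hence $X\le(q+1)/(q-1)=2p-1$.

For constant $f$, this bounds $(\log(h+\varepsilon))'$ in $L^q$ uniformly in $\varepsilon$. Since $h(z_0)=1$ and $\mathbb G$ is connected, $h$ is bounded away from zero. Letting $\varepsilon\to0$ and using $h(f/h)'=f'-fh'/h$, we obtain $Y(f)\le2p$.

*Upper bound.* Suppose first that $f(z_0)=0$. Put $g=f/h$ and take $\varphi=h|g|^q$ in (6). Then

$$
Z^q:=\int|h'g|^q\,d\lambda+\int|f|^q\,d\varrho=-q\int|h'g|^{q-2}(h'g)(hg')\,d\lambda\le qZ^{q-1}Y(f).
$$

Since $f'=h'g+hg'$, it follows that $\|f\|_W\le Z+Y(f)\le(q+1)Y(f)$. For general $f$, apply this to $f-f(z_0)h$, which has the same value of $Y$. ∎

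### A.2. Proof for Theorem 3.2

Each piece $H$ has two ordered terminals $H^-,H^+$. Orient the edges accordingly, which only changes signs of coordinates. Put $u_H=(m_HR_H^{q-1})^{1/q}$.

By (3), a parallel composition has $u_{H_1}=u_{H_2}=u_H$. A series composition has $u_{H_i}/u_H=m_{H_i}/m_H$. Induction on the pieces therefore gives

$$
\overline{(\nabla g)}_H=\frac{g(H^+)-g(H^-)}{u_H}.
$$

In particular, a gradient has equal averages on the two parts of any parallel composition.

Let $\Pi y$ denote the right side of (4). To each composite piece $H$, associate a nonzero Haar function that is supported on $H$, is constant on $H_1$ and on $H_2$, and has mean zero. These functions and the constant function form an orthogonal basis of $L^2(m)$. The operator $\Pi$ projects onto the span of the constant and the Haar functions of series pieces.

By the preceding observation, the range of $\Pi$ contains every gradient. Each series composition creates exactly one nonterminal node, and parallel compositions create none. So $\Pi$ has rank $|V(B)|-1$, which is the dimension of the space of gradients. Hence $\Pi=\Pi_{V(B)}$.

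The successive levels of the decomposition form a filtration on the edge set. The operator $2\Pi-I$ is a martingale transform with predictable multipliers $\pm1$. Fact B.2 gives $\|\Pi\|\le(1+(p^*-1))/2=p^*/2$. ∎

### A.3. Proof for Theorem 3.3

If $|A|=1$, then $\Pi_A=0$. We may therefore assume $k=|A|\ge2$. Since $\Pi_A$ is an orthogonal projection, duality reduces the claim to $1<s<2$.

**The semigroup on the terminals.** Fix any positive probability vector $m$. View the edge $e$ as a segment of length $u_e$ carrying the mass $m_e$ uniformly. Extend functions on the nodes affinely, so that $\nabla$ is the derivative.

For $v:A\to\mathbb R$, let $\mathcal Hv$ be its harmonic extension. Define a positive probability vector on $A$ by $\pi(a)=\int\mathcal H\mathbf 1_a\,dm$. Define an operator $L$ on $L^2(\pi)$ by

$$
\langle Lv,w\rangle_\pi=\int\nabla\mathcal Hv\,\nabla\mathcal Hw\,dm .
$$

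For every continuous $\varphi$ that is absolutely continuous on the edges,

$$
\int\nabla\mathcal Hv\,\nabla\varphi\,dm=\langle Lv,\varphi|_A\rangle_\pi.\tag{7}
$$

Indeed, $\nabla\mathcal Hv$ is constant on each edge, so only the node values of $\varphi$ matter. Harmonicity then removes the nodes outside $A$.

The operator $L$ is self-adjoint and nonnegative, and its kernel consists of the constants. Its off-diagonal entries are nonpositive, by the maximum principle and (7) applied to the indicator of a node. Thus $e^{-tL}$ is a symmetric Markov semigroup with positive entries for $t>0$.

Put $\Lambda=L^{1/2}$. The same properties hold for

$$
P_t=e^{-t\Lambda}=\int_0^\infty\phi(a)\,e^{-at^2L}\,da,\qquad \phi(a)=\frac{a^{-3/2}e^{-1/(4a)}}{2\,\Gamma(1/2)}.\tag{8}
$$

Here $\int\phi(a)\,da=\int\phi(a)(2a)^{-1}da=1$. Consequently $\Lambda\mathbf 1=0$, and $\Lambda$ has nonpositive off-diagonal entries.

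**Lemma A.1 (Harmonic extensions of functions with small support).** *If $v$ is supported on $\Omega\subset A$, then*

$$
\|\nabla\mathcal Hv\|_{L^s(m)}\le(s-1)^{-1/2}\,\pi(\Omega)^{1/s-1/2}\,\|\Lambda v\|_{L^2(\pi)}.
$$

*Proof.* Put $U=\mathcal Hv$, $W=\mathcal H\mathbf 1_\Omega$ and $\beta=2/s-1\in(0,1)$. Then $|U|\le\|v\|_\infty W$. Define

$$
\varphi_1=2UW^{-\beta},\qquad\varphi_2=-\beta U^2W^{-\beta-1},
$$

with value zero where $W=0$. Both functions are admissible in (7). To see this, note that on an edge where $W$ vanishes at an endpoint, $U$ is a multiple of $W$, so both are multiples of $W^{1-\beta}$.

Where $W>0$, put $z=U\nabla W/W$. Minimizing over $z$ gives

$$
\begin{aligned}
\nabla U\,\nabla\varphi_1+\nabla W\,\nabla\varphi_2
&=W^{-\beta}\big(2|\nabla U|^2-4\beta z\nabla U+\beta(1+\beta)z^2\big)\\
&\ge2(s-1)\,W^{-\beta}|\nabla U|^2 .
\end{aligned}
$$

By (7), the left side integrates to $2\langle Lv,v\rangle_\pi-\beta\langle L\mathbf 1_\Omega,v^2\rangle_\pi$. Since $L\mathbf 1_\Omega\ge0$ on $\Omega$, we get

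$$
\int_{W>0}W^{-\beta}|\nabla U|^2\,dm\le\frac{\|\Lambda v\|_2^2}{s-1}.
$$

Also $\nabla U=0$ almost everywhere on $\{W=0\}$. Hölder's inequality gives

$$
\int|\nabla U|^s\,dm\le\Big(\int_{W>0}W^{-\beta}|\nabla U|^2\,dm\Big)^{s/2}\Big(\int W\,dm\Big)^{1-s/2}.
$$

The lemma follows because $\int W\,dm=\pi(\Omega)$. ∎

**Lemma A.2 (Riesz inequality for harmonic extensions).** *For $1<s<2$ and every $v$,*

$$
\|\nabla\mathcal Hv\|_{L^s(m)}\le C_s\|\Lambda v\|_{L^s(\pi)}.
$$

*Proof.* Let $\Lambda_\varepsilon=\Lambda+\varepsilon$ with $\varepsilon>0$, and let $\mathcal R=\nabla\mathcal H\Lambda_\varepsilon^{-1}$. This is a contraction from $L^2(\pi)$ to $L^2(m)$.

Fix $S\subset A$ and put $\delta=\pi(S)$. For $j\ge0$, let $v_j$ minimize

$$
\tfrac12\langle\Lambda_\varepsilon v,v\rangle_\pi-\langle\mathbf 1_S-2^{-j},v\rangle_\pi\qquad\text{over }v\ge0 .
$$

Then $v_0=0$. Put $f_j=\mathbf 1_S-\Lambda_\varepsilon v_j$. The optimality conditions say that $f_j\le2^{-j}$, with equality where $v_j>0$. Where $v_j=0$, the signs of the off-diagonal entries give $\Lambda_\varepsilon v_j\le0$. Hence $f_j\ge0$ everywhere.

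Moreover, $\int f_j\,d\pi=\delta-\varepsilon\int v_j\,d\pi\le\delta$. Therefore

$$
\pi(v_j>0)\le2^j\delta,\qquad\|f_j\|_2^2\le2^{-j}\delta,\qquad v_j\to\Lambda_\varepsilon^{-1}\mathbf 1_S .
$$

The difference $v_{j+1}-v_j$ has support of measure at most $3\cdot2^j\delta$, and

$$
\|\Lambda(v_{j+1}-v_j)\|_2\le\|f_j-f_{j+1}\|_2\le2(2^{-j}\delta)^{1/2}.
$$

Summing Lemma A.1 over $j$ yields

$$
\|\mathcal R\mathbf 1_S\|_s\le C_s\,\delta^{1/s}\sum_{j\ge0}2^{-j(1-1/s)}\le C_s'\,\pi(S)^{1/s}.
$$

This holds for all $S$ and all $s\in(1,2)$. By Fact B.4(ii), $\mathcal R$ is bounded on $L^s$ for all these $s$, with a bound depending only on $s$. Apply this to $\Lambda_\varepsilon v$ and let $\varepsilon\to0$. ∎

**Choice of the weights.** For $x\in A$ and $t>0$, define

$$
Z_t^x=\mathcal HP_t\frac{\mathbf 1_x}{\pi(x)},\qquad I_t^x=\frac{|\nabla Z_t^x|^2}{Z_t^x},\qquad J_e(m)=\sum_{x\in A}\pi(x)\int_0^\infty t\int_eI_t^x\,dm\,dt .
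$$

**Lemma A.3 (Balanced weights).** *There is a positive probability vector $m$ with $J_e(m)\le2m_e\log k$ for every edge $e$.*

*Proof.* First fix any $m$, and let $w_t=e^{-tL}(\mathbf 1_x/\pi(x))$. Taking $\varphi=\log\mathcal Hw_t$ in (7) gives

$$
\int\frac{|\nabla\mathcal Hw_t|^2}{\mathcal Hw_t}\,dm=\langle Lw_t,\log w_t\rangle_\pi=-\frac d{dt}\int w_t\log w_t\,d\pi .
$$

The integral of this quantity over $t>0$ is $\log(1/\pi(x))$. By (8) and the joint convexity of $(y,z)\mapsto y^2/z$,

$$
\int_0^\infty t\int I_t^x\,dm\,dt\le\log\frac1{\pi(x)}\int_0^\infty\frac{\phi(a)}{2a}\,da=\log\frac1{\pi(x)} .
$$

Averaging over $x$ gives $\sum_eJ_e(m)\le\log k$.

Let $\Delta$ be the compact convex set of probability vectors whose entries are all at least $1/(2|E|)$. To $m\in\Delta$, assign the convex set

$$
\{m'\in\Delta:\ m'_e\ge J_e(m)/(2\log k)\text{ for all }e\}.
$$

It is nonempty, because each of the two families of lower bounds sums to at most $1/2$. For fixed $t>0$, the integrand defining $J_e$ is continuous in $m$. By Fatou's lemma, $J_e$ is lower semicontinuous, so the assignment has a closed graph. Kakutani's fixed-point theorem completes the proof. ∎

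**Completion of the proof.** Take $m$ from Lemma A.3. Given $\omega\in\mathbb R^E$, choose $v$ with $\nabla\mathcal Hv=\Pi_A\omega$. Since $\nabla Z_t^x$ lies in the range of $\Pi_A$, identity (7) gives

$$
P_tLv(x)=\int\omega\,\nabla Z_t^x\,dm.\tag{9}
$$

Consider the sublinear operator

$$
\mathcal G\omega=\Big(\int_0^\infty t\,|P_tLv|^2\,dt\Big)^{1/2}.
$$

The spectral theorem gives $\|\mathcal G\omega\|_2=\frac12\|\Lambda v\|_2\le\frac12\|\omega\|_2$.

For a weak $L^1$ bound, put $b(a)=\pi(a)^{-1}\int|\omega|\,\mathcal H\mathbf 1_a\,dm$. Then $\|b\|_1=\|\omega\|_1$ and $\int|\omega|Z_t^x\,dm=P_tb(x)$. Applying the Cauchy–Schwarz inequality to (9), we get $(\mathcal G\omega)^2\le M_1M_2$, where

$$
M_1=\sup_{t>0}P_tb,\qquad M_2(x)=\int_0^\infty t\int|\omega|\,I_t^x\,dm\,dt .
$$

By Lemma A.3, $\|M_2\|_1=\sum_e|\omega_e|J_e\le2\log k\,\|\omega\|_1$. Fact B.3(i) and Markov's inequality now give

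$$
\pi(\mathcal G\omega>\alpha)\le\pi\Big(M_1>\frac\alpha{\sqrt{\log k}}\Big)+\pi\big(M_2>\alpha\sqrt{\log k}\big)\le\frac{C\sqrt{\log k}}\alpha\,\|\omega\|_1 .
$$

By Fact B.4(i), $\|\mathcal G\omega\|_s\le C_s(\log k)^{1/s-1/2}\|\omega\|_s$.

Finally, $\Lambda v$ has mean zero and $\partial_tP_t\Lambda v=-P_tLv$. Lemma A.2 and Fact B.3(ii) therefore yield

$$
\|\Pi_A\omega\|_s\le C_s\|\Lambda v\|_s\le C_s'\|\mathcal G\omega\|_s\le C_s''(\log k)^{1/s-1/2}\|\omega\|_s .\qquad∎
$$

### A.4. Proof for Theorem 3.5

For measures on the nodes, $F_\xi=0$ and $\bar\xi=\xi$. All the measures $\xi_B$ are obtained from subtree sums on the tree of blocks and cut nodes, in $O(|E|)$ operations.

In case (a), compute a spanning-tree flow and evaluate (4) by one upward and one downward pass through the pieces. This takes $O(|E(B)|)$ operations and gives $|E(B)|$ coordinates.

In case (b), $y_A(\xi)$ is a fixed linear function of the $|A|$ numbers $\xi(\mathcal H\mathbf 1_a)$. It therefore costs $O(k|E(B)|)$ operations and gives $|E(B)|$ coordinates. The components $K$ cost $O(|E(B)|)$ operations in total. They give $\sum_K(1+|E(K)|)\le|E(B)|$ coordinates, since each has an edge to $A$.

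In a tree, each block is a single edge with $m_e=1$ and $u_e=r_e^{1/p}$. It contributes $r_e|\xi(\gamma_e)|^p$. ∎

### A.5. Proof for Theorem 4.1

**Step 1: removing the zeroth-order term.** Let $\xi=(\mu-\nu)^h$ and

$$
\mathcal N(\xi)=\sup\{\xi(g):\|dg/d\tau\|_{L^q(\tau)}\le1\}.
$$

Theorem 3.1 and (2) give

$$
\frac1{2p}\,\mathcal S_p(\mu,\nu)\le\mathcal N(\xi)\le(q+1)\,\mathcal S_p(\mu,\nu).\tag{10}
$$

**Step 2: edge interiors.** In this step, derivatives are taken with respect to $\tau$. Let $\bar g$ be the edgewise affine function that agrees with $g$ at the nodes. Jensen's inequality gives $\|g\|_{\mathbb G^h}=\|\bar g'\|_q\le\|g'\|_q$.

We have $\xi(\bar g)=\bar\xi(g)$, and $F_\xi$ has mean zero on each edge. By Fubini's theorem,

$$
\xi(g)=\bar\xi(g)+\int F_\xi\,g'\,d\tau .
$$

Hence $\|\bar\xi\|^*_{\mathbb G^h}\le\mathcal N(\xi)\le\|\bar\xi\|^*_{\mathbb G^h}+\|F_\xi\|_p$.

Given $\psi\in L^q(\tau)$, subtract its mean on each edge. The result has norm at most $2\|\psi\|_q$, and it is the derivative of a function vanishing at all nodes. Testing with this function shows that $\|F_\xi\|_p\le2\mathcal N(\xi)$. Therefore

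$$
\mathcal N(\xi)^p\asymp\|F_\xi\|_p^p+(\|\bar\xi\|^*_{\mathbb G^h})^p,\tag{11}
$$

with equality for measures on the nodes.

**Step 3: blocks.** In a network $N$, let $\mathrm{pr}_B$ send each node to the nearest node of the block $B$. This map is constant on every other block. Hence $g-\sum_Bg\circ\mathrm{pr}_B$ is constant, and the restrictions of $g$ to the blocks can be prescribed independently up to additive constants.

For $\zeta$ of total mass zero, it follows that $\zeta(g)=\sum_B\zeta_B(g|_B)$. Since $\|g\|_N^q=\sum_B\|g|_B\|_B^q$, duality gives

$$
(\|\zeta\|_N^*)^p=\sum_B(\|\zeta_B\|_B^*)^p.\tag{12}
$$

For a block in case (a), Theorem 3.2 and (1) give

$$
\|\zeta\|_B^*\le\Phi_B(\zeta)^{1/p}\le\frac{p^*}2\|\zeta\|_B^*.\tag{13}
$$

Relations (10)–(13) prove the theorem for $k=0$, including the explicit constants.

**Step 4: blocks in case (b).** Define

$$
\mathcal D(\zeta)=\sup\{\zeta(g):g|_A=0,\ \|g\|_B\le1\}\le\|\zeta\|_B^* .
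$$

If $g|_A=0$, then $\|g\|_B^q$ is the sum over $K$ of the $q$-th powers of the Sobolev norms of its affine extension on $(K,\varrho_K)$. The affine extension has the least norm among all extensions, because $\varrho_K$ is supported on the nodes. Thus $\mathcal D(\zeta)^p$ is the sum of the $p$-th powers of the dual Sobolev norms of the measures $\zeta|_K$.

Apply Theorem 3.1 and (2) on each $K$, followed by (11)–(13). This gives

$$
\mathcal D(\zeta)^p\asymp\sum_K\Big[\kappa_K^{1-p}\Big|\int_Kh_K\,d\zeta\Big|^p+\Phi_{K^{h_K}}\big((\zeta|_K)^{h_K}\big)\Big].
$$

Consequently $\Phi_B(\zeta)^{1/p}\asymp\|y_A(\zeta)\|_p+\ell\,\mathcal D(\zeta)$. By (1) and Theorem 3.3 with $s=p$, this is $\lesssim\ell\|\zeta\|_B^*$.

Conversely, let $\|g\|_B\le1$ and $\tilde g=\mathcal H(g|_A)$. Then $\nabla\tilde g=\Pi_A\nabla g$. Theorem 3.3 with $s=q$ gives $\|g-\tilde g\|_B\lesssim\ell$. Since $g-\tilde g$ vanishes on $A$,

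$$
\zeta(g)=\langle y_A(\zeta),\nabla g\rangle_m+\zeta(g-\tilde g)\lesssim\|y_A(\zeta)\|_p+\ell\,\mathcal D(\zeta).
$$

Hence $\|\zeta\|_B^*\lesssim\Phi_B(\zeta)^{1/p}\lesssim\ell\|\zeta\|_B^*$. Together with (10)–(13), this proves the two-sided bound.

Symmetry and the triangle inequality follow from the representation through $\mathsf T$. The lower bound shows that $\hat{\mathcal S}_p$ separates measures, because Lipschitz functions do. ∎

### A.6. Proof for Proposition 4.3

By Fact B.5, the kernel $|a-b|^p$ on $\mathbb R$ is negative definite for $p\le2$. Integrating over the coordinates of $\mathsf T$ shows that $\hat{\mathcal S}_p^p$ is negative definite. The same fact then applies to its $p$-th root and to the exponentials. Replacing $t$ by $t/n$ gives infinite divisibility. ∎

### A.7. Proof for Theorem 4.4

We begin with a reduction that is also used in A.8. Scale the lengths of a network so that $\lambda(\mathbb G)=1$. Then $f(z_0)=0$ implies $\|f\|_q\le\|f'\|_q$. For measures on the nodes, $\mathcal S_p$ is therefore within a factor $2$ of a constant multiple of the dual network norm. It suffices to prove lower bounds for that norm, which we denote by $\|\cdot\|_*$.

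**The graph.** Let $d\ge2$ and $n=64d$. There are $v_1,\dots,v_n\in\{\pm1\}^d$ with

$$
\frac1n\sum_j|\langle v_j,\zeta\rangle|\ge\frac14\|\zeta\|_2\qquad\text{for all }\zeta\in\mathbb R^d.\tag{14}
$$

To see this, choose them independently and uniformly. For a unit vector $\zeta$, the second and fourth moments give $\mathbb E|\langle v_j,\zeta\rangle|\ge1/\sqrt3$. By symmetrization and the contraction principle, the expected supremum over unit vectors of the mean minus the empirical mean is at most $2\sqrt{d/n}=1/4$. So some choice satisfies (14).

Let $V=\{0,\dots,d^2+1\}^d$. For each $v$ in the list $e_1,\dots,e_d,v_1,\dots,v_n$, join $x$ to $x+v$ by an edge of length one whenever both lie in $V$.

Put $Q=\{1,\dots,d^2\}^d$, so that $|V|\le3|Q|$. Let $\chi_z$ be the counting measure on $Q+z$, and define

$$
\sigma_a=\sum_{i=1}^da_i(\chi_{e_i}-\chi_0),\qquad a\in\mathbb R^d .
$$

**Two estimates.** Fix $v=v_j$. Changing one coordinate at a time gives

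$$
\chi_v-\chi_0=\sum_iv(i)\,(\chi_{z_i+e_i}-\chi_{z_i})
$$

for suitable $z_i$ with $z_i,\,z_i+e_i\in\{-1,0,1\}^d$. Hence $\sigma_v=\sum_ec_e(\delta_{e^+}-\delta_{e^-})$ with the following coefficients:

- $c_e=\mathbf 1_Q(x)$ on the $v_j$-edge starting at $x$;
- $c_e=v(i)(\mathbf 1_Q-\mathbf 1_{Q+z_i})(x)$ on the $e_i$-edge starting at $x$;
- $c_e=0$ on all other edges.

Since $|Q\,\triangle\,(Q+z_i)|\le2|Q|/d$, Hölder's inequality gives

$$
\|\sigma_{v_j}\|_*\le(3|Q|)^{1/p}.\tag{15}
$$

Next let $\epsilon\in\{\pm1\}^d$ be uniform, and put $g(x)=\langle\epsilon,x\rangle$. Then $\sigma_\epsilon(g)=d|Q|$. By Khintchine's inequality, the network norm of $g$ satisfies $\mathbb E\|g\|^q\lesssim|Q|\,d^{1+q/2}$. Jensen's inequality gives

$$
\mathbb E\|\sigma_\epsilon\|_*\gtrsim|Q|^{1/p}d^{1/2-1/q}=|Q|^{1/p}d^{\theta}.\tag{16}
$$

**Linearization.** Suppose that $\rho$ is negative definite and $\|\mu-\nu\|_*\le\rho(\mu,\nu)\le D\|\mu-\nu\|_*$. Let $\mathcal K$ be the set of negative definite kernels on $\mathbb R^d$ whose value at $(a,b)$ lies between $\|\sigma_{a-b}\|_*$ and $D\|\sigma_{a-b}\|_*$.

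This set is convex, and compact for pointwise convergence. It is nonempty: with $\mu_0$ uniform on $V$, take an ultrafilter limit of $t\rho(\mu_0+\sigma_a/t,\mu_0+\sigma_b/t)$ as $t\to\infty$.

By the Markov–Kakutani theorem, the translation-invariant members of $\mathcal K$ form a nonempty compact convex set. The commuting maps $K\mapsto K(t\,\cdot,t\,\cdot)/t$, for $t>0$, preserve this set. They therefore have a common fixed point $K(a,b)=\psi(a-b)$.

The function $\psi$ is even, homogeneous of degree one, and continuous at zero. By Fact B.5, $\psi(a)=\int|\langle a,\zeta\rangle|\,\Xi(d\zeta)$ for a finite measure $\Xi$. Using (14), we obtain

$$
\mathbb E\|\sigma_\epsilon\|_*\le\mathbb E\psi(\epsilon)\le\int\|\zeta\|_2\,\Xi(d\zeta)\le\frac4n\sum_j\psi(v_j)\le4D\max_j\|\sigma_{v_j}\|_* .
$$

Now (15) and (16) give $D\gtrsim d^\theta$. The largest $d$ with $(d^2+2)^d\le k$ has order $\log k/\log\log k$. ∎

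### A.8. Proof for Theorem 4.5

Here $q<2$. Fix an integer $s\ge2$, and put $n=s^2$ and $\eta=s^{-\theta}$.

**The graph.** Start with one *main* edge. At step $j=1,\dots,n$, replace each main edge $xy$ by four main edges $xa,ay,xb,by$ and a *cross edge* $ab$. Let $C_j$ be the set of the $4^{j-1}$ cross edges created at step $j$.

The result is a subgraph of a graph obtained by repeatedly gluing copies of $K_4$ along edges, and it has a $K_4$ minor. So it is planar and has treewidth three. It has at most $4^n$ nodes.

For a final main edge $e$, put $X_g(e)=2^n(g(e^+)-g(e^-))$. Choose the lengths so that the network norm is

$$
\|g\|^q=\mathbb E|X_g|^q+\eta^q\sum_{j=1}^n\frac1{|C_j|}\sum_{ab\in C_j}\big|2^{j-1}(g(a)-g(b))\big|^q,
$$

where $\mathbb E$ averages over the final main edges.

**Test measures.** Let $\epsilon_j(e)$ equal $+1,-1,-1,+1$ according as the step-$j$ ancestor of $e$ has type $xa,ay,xb,by$. These are independent uniform signs.

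The average of $X_g$ over the descendants of a step-$j$ main edge is $2^j$ times the increment of $g$ across that edge. Therefore

$$
\sigma_j(g):=\mathbb E[\epsilon_jX_g]=\frac1{|C_j|}\sum_{ab\in C_j}2^{j-1}(g(a)-g(b)).
$$

The two expressions give, respectively,

$$
\|\sigma_j\|_*\le1,\qquad\Big\|\sum_jc_j\sigma_j\Big\|_*\le\eta^{-1}\|c\|_p.\tag{17}
$$

Define $g_j$ to be zero at the nodes created before step $j$. At the nodes $a,b$ created at step $j$, let it equal $2^{-j}$ and $-2^{-j}$. At each later node, let it equal the average of its values at the endpoints of the replaced edge. Then $X_{g_j}=\epsilon_j$. The normalized differences of $g_j$ equal one on $C_j$ and zero on all other cross edges.

For $|S|=s$ and signs $c_j$, the function $g=\sum_{j\in S}c_jg_j$ therefore satisfies $\|g\|^q\le s^{q/2}+\eta^qs=2s^{q/2}$. Since $\sum_{j\in S}c_j\sigma_j(g)=s$, we obtain

$$
\Big\|\sum_{j\in S}c_j\sigma_j\Big\|_*\ge\frac{\sqrt s}2.\tag{18}
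$$

**The distortion.** Suppose that $\Psi$ has distortion $D$ relative to $\|\cdot\|_*$. By Rademacher's theorem for reflexive targets, $\Psi$ is differentiable at some interior point of the simplex of probability measures on $V$. After scaling, its derivative $T$ satisfies $\|\xi\|_*\le\|T\xi\|_p\le D\|\xi\|_*$.

Apply Fact B.6 to $z_j=T\sigma_j$. By (17) and (18),

$$
s^{p/2}\lesssim D^p\big(s+s^{-p/2}\,n\,\eta^{-p}\big)=2sD^p .
$$

Thus $D\gtrsim s^\theta=n^{\theta/2}\gtrsim(\log|V|)^{\theta/2}$. ∎

## Appendix B. Reviews

**Fact B.1 (Duffin, 1965).** A block without a $K_4$ minor is a two-terminal series–parallel graph.

**Fact B.2 (Burkholder, 1984).** A martingale transform with predictable multipliers in $[-1,1]$ has norm at most $p^*-1$ on $L^p$.

**Fact B.3 (Stein, 1970, Chapters II and IV).** Let $e^{-tL}$ be an irreducible symmetric Markov semigroup on a finite probability space $(A,\pi)$, and let $P_t=e^{-t\sqrt L}$. The following hold with constants independent of the semigroup.

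(i) For all $b$ and all $\alpha>0$, we have $\pi(\sup_t|P_tb|>\alpha)\le C\|b\|_1/\alpha$. This is the Hopf–Dunford–Schwartz maximal theorem combined with subordination.

(ii) If $f$ has mean zero and $1<s<\infty$, then

$$
\|f\|_s\le C_s\Big\|\Big(\int_0^\infty t\,|\partial_tP_tf|^2\,dt\Big)^{1/2}\Big\|_s .
$$

**Fact B.4 (Marcinkiewicz; Stein and Weiss, 1959).** Let $T$ have norm at most one between $L^2$ spaces.

(i) If $T$ is sublinear and has weak $(1,1)$ constant $M$, then its $L^s$ norm is at most $C_sM^{2/s-1}$ for $1<s<2$.

(ii) Suppose that $T$ is linear, $1<s_0<s<2$, and $\|T\mathbf 1_S\|_{s_0}\le M\|\mathbf 1_S\|_{s_0}$ for all sets $S$. Then its $L^s$ norm is bounded in terms of $M$, $s_0$ and $s$ alone.

**Fact B.5 (Berg et al., 1984, Chapter 3; Samorodnitsky and Taqqu, 1994, Chapter 2).** A symmetric kernel $\rho$ is negative definite if $\sum_{i,j}c_ic_j\rho(x_i,x_j)\le0$ whenever $\sum_ic_i=0$. An example is $(a-b)^2$ on $\mathbb R$.

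If $\rho\ge0$ is negative definite, then so is $\rho^\alpha$ for $0<\alpha\le1$, and $e^{-t\rho}$ is positive definite for $t>0$.

Suppose that $\psi(a-b)$ is negative definite on $\mathbb R^d$, where $\psi$ is even, homogeneous of degree one and continuous at zero. Then $e^{-\psi}$ is the characteristic function of a symmetric $1$-stable law. Hence $\psi(a)=\int|\langle a,\zeta\rangle|\,\Xi(d\zeta)$ for a finite nonnegative measure $\Xi$ on the unit sphere.

**Fact B.6 (Johnson et al., 1979; see also Naor and Schechtman, 2016).** Let $p>2$, $1\le s\le n$ and $z_1,\dots,z_n\in L^p$. With independent uniform signs $c_j$,

$$
\binom ns^{-1}\sum_{|S|=s}\mathbb E\Big\|\sum_{j\in S}c_jz_j\Big\|_p^p\le C_p\Big[\frac sn\sum_{j=1}^n\|z_j\|_p^p+\Big(\frac sn\Big)^{p/2}\mathbb E\Big\|\sum_{j=1}^nc_jz_j\Big\|_p^p\Big].
$$
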